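# ROSENTHAL'S INEQUALITY AND KERNEL REGRESSION WHEN ONLY THE CORRELATIONS OF EVENTS ARE CONTROLLED

Claude

*Autonomous unpublished manuscript*

For a random sequence $\{Z_j\}$, let $\phi_3(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|/[P(A)P(B)]^{1/2}$ over past and future events at distance $n$. This coefficient can be smaller than the maximal correlation $\rho(n)$ by an unbounded factor. It is shown that the single condition $\sum_k\phi_3(2^k)<\infty$ gives the maximal Rosenthal inequality of every order $t\ge2$, for arbitrary centered functions of the individual $Z_j$ and without stationarity. For $\rho$ itself, this replaces the condition $\sum_k\rho^{2/t}(2^k)<\infty$ of Shao's inequality by $\sum_k\rho(2^k)<\infty$. The inequality also holds if the uniform mixing coefficient satisfies $\sum_k\phi_2^{c}(2^k)<\infty$ for some $c\in(0,1)$. Under either condition, Ibragimov's central limit theorem and the invariance principle hold for strictly stationary square-integrable sequences whose sums have unbounded variance. Under stationarity and regularity assumptions on the kernel and the marginal law, the kernel regression estimate in $\mathbb R^p$ with bandwidth $n^{-\beta}$ is then strongly consistent, uniformly over compacts on which the density is positive, if the response has $s>1$ moments and $0<\beta p\le1-1/s$. Examples show that the condition on $\phi_3$ is strictly weaker than Ibragimov's, and that summability cannot be dropped.

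*AMS Subject Classifications:* Primary 60E15, 60F05; Secondary 60F17, 60G10, 62G08.

mixing * maximal correlation * Rosenthal inequality * central limit theorem * kernel estimates

## 1. Introduction

Let $\{Z_j\}=\{(X_j,Y_j)\}$ be a strictly stationary sequence, from which the regression function $r(x)=E[\phi(Y)\mid X=x]$ is to be estimated by the kernel method. Roussas [15] considers this problem under four kinds of mixing, with coefficients $\phi_1,\dots,\phi_4$. He identifies the third kind with $\rho$-mixing, but his coefficient $\phi_3$ involves events only, whereas $\rho$ involves all square-integrable variables.

The two coefficients do tend to zero together. In fact

$$\phi_3\le\rho\le C\phi_3\,[1+\log(1/\phi_3)],\tag{1.1}$$

by results of Bradley and Bryc [5] and Bulinskii [7], and the logarithm cannot be removed [6, 14]. The classical theory, however, needs a rate, namely Ibragimov's condition $\sum_k\rho(2^k)<\infty$ [10], and this condition has essentially no slack [4]. The question considered here is whether the theory remains true when $\rho$ is replaced by the coefficient that is actually defined in [15].

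The answer is yes. The basic result (Theorem 4.1) implies that, for centered functions $\xi_j$ of $Z_j$ and every $t\ge2$,

$$E\max_{k\le n}\Big|\sum_{j\le k}\xi_j\Big|^t\le \exp\Big\{C_t\Big[1+\sum_{2^k<n}\phi_3(2^k)\Big]\Big\}\Big[\Big(\sum_{j\le n}E\xi_j^2\Big)^{t/2}+\sum_{j\le n}E|\xi_j|^t\Big].\tag{1.2}$$

The closest earlier result known to us is that of Shao [17]. It is stated with $n\max_j$ in place of the sums of moments. Its first term carries the factor $\exp\{C\sum\rho(2^k)\}$, and its second the factor $\exp\{C\sum\rho^{2/t}(2^k)\}$. Thus (1.2) is an improvement for $\rho$-mixing itself. If $\rho(n)\asymp(\log n)^{-a}$, a constant free of $n$ is obtained in [17] for $a>t/2$, and here for $a>1$, whatever the order $t$.

For uniform mixing, higher moments can be compared with the variance without any rate (Peligrad [13], Utev [19]). The variance itself is bounded in [19] under $\sum\rho(2^k)<\infty$, hence under $\sum\phi_2^{1/2}(2^k)<\infty$. Theorem 4.1 allows any exponent less than $1$ in place of $1/2$.

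The usual proofs double the block length and pay one covariance inequality at each step. This is where the logarithm in (1.1) and the power $2/t$ are lost. Here all scales are treated at once by means of two stopping times, one running forward and one backward. This gives an inequality of the type of Hoffmann-Jørgensen [9], which Peligrad [13] extended to uniform mixing with a single stopping time. The variance is then bounded by truncating each pair of blocks at its own level.

Several other results have been proved under Ibragimov's condition: the central limit theorem and continuity of the spectral density [10], linear growth of variances [2], the invariance principle [16], and Lindeberg's theorem [18]. Theorem 4.2 extends them to the weaker conditions of this paper. The recent study [12] of the central limit theorem is also formulated in terms of $\rho$. Asymptotic normality of kernel density estimates under Ibragimov's condition is due to Bradley [3], and Theorem 4.3 treats the regression estimate. Sequences that are merely $\phi_4$-mixing are not covered.

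## 2. Notation, definitions and assumptions

The $Z_j$ may take values in arbitrary measurable spaces, and stationarity is assumed only where stated. Let $\mathscr F_i^k=\sigma(Z_j;\ i\le j\le k)$.

**Definition 2.1.** For $i=1,\dots,4$, let $\phi_i(d)$ be the least constant such that

$$|P(A\cap B)-P(A)P(B)|\le\phi_i(d)\,w_i$$

for all $k$, all $A\in\mathscr F_1^k$ and all $B\in\mathscr F_{k+d}^\infty$, where

$$w_1=P(A)P(B),\quad w_2=P(A),\quad w_3=[P(A)P(B)]^{1/2},\quad w_4=1.$$

Let $\rho(d)$ be the supremum of the correlations between square-integrable variables measurable with respect to two such $\sigma$-fields.

The first three kinds are handled together through one further coefficient, a symmetric variant of those studied in [5].

**Definition 2.2.** Fix $\theta\in(0,\frac14]$. Let $\gamma(d)$ be defined in the same way with the weight

$$\min\{P(A),P(B)\}^{\theta}\,\max\{P(A),P(B)\}^{1-\theta},$$

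and set $\Gamma_n=\sum_{k\ge0,\ 2^k<n}\gamma(2^k)$.

The function $\gamma$ is nonincreasing. Since $|P(A\cap B)-P(A)P(B)|\le\min\{P(A),P(B)\}$, one has

$$\phi_4\le\gamma\le\phi_3\le\min(\rho,\phi_1),\qquad\gamma\le\phi_2^{1-\theta}.\tag{2.1}$$

When $Z_j=(X_j,Y_j)\in\mathbb R^p\times\mathbb R^q$ and $\phi$ is a Borel function, set

$$\hat f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad R_n(x)=\frac1{nh^p}\sum_{j=1}^n\phi(Y_j)K\Big(\frac{x-X_j}h\Big),$$

and $r_n=R_n/\hat f_n$, with $h=h_n$ and $0/0=0$. The pair $(X,Y)$ is distributed as $Z_1$.

**Assumptions.**

(A1) $\sum_k\gamma(2^k)<\infty$ for some $\theta\in(0,\frac14]$.

(A2) $\{Z_j\}$ is strictly stationary.

(A3) $X$ has a density $f$, and $K$ is a Lipschitz probability density with compact support.

(A4) For some $s>1$, $E|\phi(Y)|^s<\infty$ and $\sup_xf(x)E[1+|\phi(Y)|^s\mid X=x]<\infty$.

(A5) $J\subset\mathbb R^p$ is compact, $\inf_Jf>0$, and, with $\psi=rf$,

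$$|f(x)-f(x')|+|\psi(x)-\psi(x')|\le C\|x-x'\|\quad\text{for }x\in J,\ x'\in\mathbb R^p.$$

**Remark 2.1.** By (2.1), assumption (A1) follows from any one of the conditions

$$\sum_k\phi_1(2^k)<\infty,\qquad\sum_k\phi_2^{c}(2^k)<\infty\ \text{ for some }c\in(0,1),\qquad\sum_k\phi_3(2^k)<\infty.$$

## 3. Some preliminary results

In this section $n$ and $t\ge2$ are fixed, $t_0=\max(t,2/\theta)$, and $\Gamma=\Gamma_n$. Constants $C$ depend on $\theta$ and $t$ only. The letters $\xi_j$ and $\eta_j$, $j\le n$, denote real functions of $Z_j$, and the $\xi_j$ are always centered and square-integrable. Set

$$M(\eta)=\max_{1\le i\le k\le n}|\eta_i+\dots+\eta_k|,\qquad\eta^*=\max_j|\eta_j|.$$

For $I\subset\{1,\dots,n\}$, put $S_I=\sum_{j\in I}\xi_j$ and $v(I)=\sum_{j\in I}E\xi_j^2$. For the full index set these are written $S_n$ and $v$.

Let $a=2+2\theta$ and $\kappa=(1-\theta)(1-1/a)$. Then $a\kappa=1+\theta-2\theta^2>1$ and $\kappa<\frac12$. Fix $b$ with $1/(1-\kappa)<b<2$.

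**Proposition 3.1.** *Let $U,V$ be square-integrable, one of them $\mathscr F_1^k$-measurable and the other $\mathscr F_{k+d}^\infty$-measurable.*

(i) *If $P(|U|>x)$ and $P(|V|>x)$ are at most $N\min(1,x^{-2/\theta})$ for all $x>0$, then $|\mathrm{Cov}(U,V)|\le16\gamma(d)N$. In particular,*

$$|\mathrm{Cov}(U,V)|\le16\gamma(d)\|U\|_{2/\theta}\|V\|_{2/\theta}.$$

(ii) $|\mathrm{Cov}(U,V)|\le C\gamma(d)^{1-1/a}\|U\|_a\|V\|_b$.

**Proof.** The covariance is a signed sum of four integrals, over $x,y>0$, of $\mathrm{Cov}(1_A,1_B)$ with $A=\{\pm U>x\}$ and $B=\{\pm V>y\}$.

In case (i), the weight in Definition 2.2 is at most $N\min(1,x^{-2})\min(1,y^{-2})$, whose integral is $4N$.

For (ii), let $P_-\le P_+$ be the numbers $P(A),P(B)$ in increasing order. Since $\kappa<\frac12$,

$$|\mathrm{Cov}(1_A,1_B)|\le(\gamma P_-^\theta P_+^{1-\theta})^{1-1/a}P_-^{1/a}=\gamma^{1-1/a}P_-^{1-\kappa}P_+^{\kappa}\le\gamma^{1-1/a}P(A)^\kappa P(B)^{1-\kappa}.$$

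Integrate, using Markov's inequality, $a\kappa>1$ and $b(1-\kappa)>1$. $\square$

Next, the set $\{(i,j):1\le i<j\le n\}$ is divided into rectangles. Given $i<j$, the numbers $d_k=\lfloor j/2^k\rfloor-\lfloor i/2^k\rfloor$ are nonincreasing in $k$. Take the least $k\ge0$ with $d_{k+1}\le1$. Let $I\ni i$ and $I'\ni j$ be the dyadic intervals of length $2^k$, intersected with $\{1,\dots,n\}$. Call $\pi=(I,I')$ a *pair of order $k$*, and call the smallest interval containing $I\cup I'$ its *hull*. Put $\gamma_\pi=\gamma(2^k)$.

Here $d_k\in\{2,3\}$ if $k\ge1$, and $d_0\in\{1,2,3\}$ if $k=0$. Every point of $I\times I'$ leads to the same pair. Consequently:

(P1) The rectangles $I\times I'$ partition $\{i<j\}$, and $\min I'-\max I\ge2^k$.

(P2) Among pairs of a given order, an interval occurs at most three times as $I$ and at most three times as $I'$, and an index lies in at most nine hulls.

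**Proposition 3.2.** *Write $M=M(\eta)$.*

(i) *For all $x>0$,*

$$P(M>3x)\le P(\eta^*>x)+P(M>x)^2+6\Gamma\,P(M>x).$$

(ii) *If $\Gamma\le3^{-t_0}/24$ and $1\le u\le t_0$, then $\|M\|_u\le C(EM+\|\eta^*\|_u)$.*

(iii) *If, in addition, $\sum_jP(\eta_j\ne0)\le3$, then $E(\sum_j|\eta_j|)^u\le C\sum_jE|\eta_j|^u$.*

**Proof.** (i) Call an interval *large* if the sum of the $\eta_j$ over it exceeds $x$ in absolute value. Let $\tau$ be the least right endpoint of a large interval, and $\tau'$ the greatest left endpoint of one. If there is none, put $\tau=\infty$ and $\tau'=-\infty$. Then $\{\tau=i\}\in\mathscr F_1^i$ and $\{\tau'=j\}\in\mathscr F_j^n$, and each time is finite exactly on $\{M>x\}$.

If $M>x$ and $\tau'\le\tau$, no large interval lies strictly to the left or strictly to the right of $\tau$, so $M\le2x+\eta^*$. Hence $\{M>3x\}\subset\{\eta^*>x\}\cup\{\tau<\tau'\}$. By (P1) and (P2),

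$$\begin{aligned}P(\tau<\tau')&=\sum_\pi P(\tau\in I,\ \tau'\in I')\\&\le\sum_\pi P(\tau\in I)P(\tau'\in I')+\sum_\pi\gamma_\pi[P(\tau\in I)+P(\tau'\in I')]\\&\le P(M>x)^2+6\Gamma P(M>x).\end{aligned}$$

(ii) One may assume $\|\eta^*\|_u<\infty$, so that $EM^u<\infty$. For $x>x_0=4\cdot3^{t_0}EM$, one has $P(M>x)+6\Gamma\le\frac123^{-u}$. Integrating (i) against $ux^{u-1}dx$ gives

$$3^{-u}EM^u\le x_0^u+E(\eta^*)^u+\tfrac123^{-u}EM^u.$$

(iii) Apply (ii) to the $|\eta_j|$. By Hölder's inequality, $\sum E|\eta_j|\le3^{1-1/u}(\sum E|\eta_j|^u)^{1/u}$. $\square$

Let $\Lambda$ be the least constant $\ge1$ such that $EM(\xi)^2\le\Lambda v$ for all choices of $\xi_1,\dots,\xi_n$. Clearly $\Lambda\le n$. Under the hypotheses of Proposition 3.2(ii),

$$\|M(\xi)\|_u\le C\big[(\Lambda v)^{1/2}+\|\xi^*\|_u\big].\tag{3.1}$$

**Proposition 3.3.** *If $\Gamma\le3^{-t_0}/24$, then $|ES_n^2-v|\le C\Lambda\Gamma^{1/3}v$.*

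**Proof.** By (P1), $ES_n^2-v=2\sum_\pi\mathrm{Cov}(S_I,S_{I'})$. Let $w=w_\pi$ be the value of $v(\cdot)$ on the hull of $\pi$, and discard the pairs with $w=0$. By (P2),

$$\sum_\pi\gamma_\pi w_\pi\le9\Gamma v.\tag{3.2}$$

Let $y=y_\pi$ be the integer power of $2$ with $w\le y^2<4w$. Up to an additive constant, $S_I=U_I+V_I$, where

$$U_I=\sum_{j\in I}\big(\xi_j1_{\{|\xi_j|\le y\}}-E\xi_j1_{\{|\xi_j|\le y\}}\big),\qquad V_I=\sum_{j\in I}\xi_j1_{\{|\xi_j|>y\}}.$$

Split $S_{I'}$ at the same level $y$. There are three types of covariances.

*Step 1: two small parts.* By (3.1), $\|U_I\|_{2/\theta}$ and $\|U_{I'}\|_{2/\theta}$ are at most $C(\Lambda w)^{1/2}$. Proposition 3.1(i) and (3.2) give

$$\sum_\pi|\mathrm{Cov}(U_I,U_{I'})|\le C\Lambda\Gamma v.$$

*Step 2: a small and a large part.* The $a$th absolute moments of the summands of $U_I$ add up to at most $(2y)^{a-2}v(I)$. So (3.1) gives

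$$\|U_I\|_a\le C(\Lambda w)^{1/2}[v(I)/w]^{1/a}.$$

Put

$$z_\pi=\sum_{j\in I'}E\big[(|\xi_j|/y)^b;\ |\xi_j|>y\big].$$

Then $\sum_{j\in I'}P(|\xi_j|>y)\le z_\pi\le w/y^2\le1$. Proposition 3.2(iii) therefore gives $\|V_{I'}\|_b\le Cyz_\pi^{1/b}\le Cw^{1/2}z_\pi^{1/a}$. By Proposition 3.1(ii),

$$|\mathrm{Cov}(U_I,V_{I'})|\le C\Lambda^{1/2}(\gamma_\pi w_\pi)^{1-1/a}[v(I)z_\pi]^{1/a}.\tag{3.3}$$

Fix $j$ and $l$, and consider the pairs with $j\in I'$ and $y_\pi=2^l$. Their intervals $I$ are disjoint by (P1). All of them lie in the hull of the pair with the leftmost $I$, so their values $v(I)$ add up to at most $4^l$. Since $b<2$,

$$\sum_\pi v(I)z_\pi\le\sum_jE\sum_{l:\,2^l<|\xi_j|}|\xi_j|^b2^{l(2-b)}\le Cv.$$

By Hölder's inequality and (3.2), the sum of (3.3) over $\pi$ is at most $C\Lambda^{1/2}\Gamma^{1-1/a}v$. The terms $\mathrm{Cov}(V_I,U_{I'})$ are symmetric to these.

*Step 3: two large parts.* For $l\in\mathbb Z$, set

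$$\zeta_j^l=\xi_j1_{\{2^l<|\xi_j|\le2^{l+1}\}},\quad S_I^l=\sum_{j\in I}\zeta_j^l,\quad N_I^l=\sum_{j\in I}P(\zeta_j^l\ne0),\quad e_l=4^l\sum_{j=1}^nP(\zeta_j^l\ne0).$$

Then $\sum_le_l\le v$ and $\sum_\pi\mathrm{Cov}(V_I,V_{I'})=\sum_{l,m}D_{lm}$, where

$$D_{lm}=\sum_{\pi:\ y_\pi\le2^{\min(l,m)}}\mathrm{Cov}(S_I^l,S_{I'}^m).$$

The rearrangement is justified by $\sum_l|\zeta_j^l|=|\xi_j|$. The quantity $D_{lm}$ is bounded in two ways.

First, $N_I^l\le1$ for each pair that occurs in $D_{lm}$. Also $P(S_I^l\ne0)\le N_I^l$, and Proposition 3.2(iii) gives $E|2^{-l}S_I^l|^{2/\theta}\le CN_I^l$. The same holds for $S_{I'}^m$. By Proposition 3.1(i) and (P2),

$$|D_{lm}|\le C2^{l+m}\sum_\pi\gamma_\pi(N_I^l+N_{I'}^m)\le C\Gamma2^{|l-m|}(e_l+e_m).\tag{3.4}$$

Second, suppose $l\ge m$; the other case is the same with the roles exchanged. For $k\in\mathbb Z$, let

$$H_k=\{j:\ E\xi_j^2\le4^m,\ \ k4^m\le v(\{1,\dots,j\})<(k+2)4^m\}.$$

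Each index lies in at most two of these sets, and every hull with $w\le4^m$ is contained in one of them. Moreover $v(H_k)\le3\cdot4^m$, so $N_{H_k}^l$ and $N_{H_k}^m$ are at most $3$. Put $W_k^l=\sum_{j\in H_k}|\zeta_j^l|$. Since the rectangles are disjoint, Hölder's inequality and Proposition 3.2(iii) give

$$\begin{aligned}|D_{lm}|&\le2\sum_k\|W_k^l\|_{4/3}\|W_k^m\|_4\le C2^{l+m}\sum_k(N_{H_k}^l)^{3/4}(N_{H_k}^m)^{1/4}\\&\le C2^{-(l-m)/2}e_l^{3/4}e_m^{1/4}\le C2^{-|l-m|/2}(e_l+e_m).\end{aligned}\tag{3.5}$$

Now $\sum_{d\in\mathbb Z}\min(\Gamma2^{|d|},2^{-|d|/2})\le C\Gamma^{1/3}$, so (3.4) and (3.5) give $\sum|D_{lm}|\le C\Gamma^{1/3}v$. The three steps together prove the assertion, because $\Gamma\le1\le\Lambda$ and $1-1/a>1/3$. $\square$

It remains to remove $\Lambda$.

**Proposition 3.4.** *There is $c_0=c_0(\theta,t)>0$ such that, if $\Gamma\le c_0$, then*

$$\|M(\xi)\|_2\le Cv^{1/2},\qquad\|M(\xi)\|_t\le C(v^{1/2}+\|\xi^*\|_t),\qquad|ES_n^2-v|\le C\Gamma^{1/3}v.$$

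**Proof.** Take $c_0\le3^{-t_0}/24$. By (3.1) and Proposition 3.3, it suffices to show that $\Lambda\le C$. Let $\Lambda_0=1+C\Lambda\Gamma^{1/3}$, so that $ES_I^2\le\Lambda_0v(I)$ for all $I$ and all choices of the $\xi_j$.

Suppose $v=1$, and let $m$ be a positive integer. Let $\xi_j'$ be the centered version of $\xi_j1_{\{|\xi_j|\le m^{-1/2}\}}$. Then $E\sum|\xi_j-\xi_j'|\le2m^{1/2}$. Each $\xi_j'$ has variance at most $1/m$. Hence the indices can be divided into at most $m+1$ intervals, on each of which these variances add up to at most $2/m$.

Let $T_k$ be the sum of the $\xi_j'$ over the $k$th interval, and let $M_k$ be the corresponding maximum over its subintervals. Then $M(\xi')\le\sum|T_k|+2\max M_k$. Also $E|T_k|\le(2\Lambda_0/m)^{1/2}$, and $\|M_k\|_4\le C(\Lambda/m)^{1/2}$ by (3.1). Thus

$$EM(\xi)\le C\big[(m\Lambda_0)^{1/2}+m^{-1/4}\Lambda^{1/2}\big].$$

Since $\|\xi^*\|_2\le1$, Proposition 3.2(ii) gives a bound of the same form for $\|M(\xi)\|_2$, and therefore for $\Lambda^{1/2}$. Choose $m$, depending only on $\theta$ and $t$, so that the last term is at most $\frac12\Lambda^{1/2}$. This yields $\Lambda\le C(1+\Lambda\Gamma^{1/3})$. As $\Lambda$ is finite, $\Lambda\le2C$ when $c_0$ is small. $\square$

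## 4. Main results and concluding remarks

The first theorem requires neither stationarity nor (A1).

**Theorem 4.1.** *Let $\theta\in(0,\frac14]$ and $t\ge2$. There is $C=C(\theta,t)$ such that, for every sequence $\{Z_j\}$, every $n$, and all centered variables $\xi_j=g_j(Z_j)$,*

$$E\max_{k\le n}|S_k|^t\le e^{C(1+\Gamma_n)}\Big[\Big(\sum_{j=1}^nE\xi_j^2\Big)^{t/2}+\sum_{j=1}^nE|\xi_j|^t\Big].$$

*In particular (1.2) holds, and under (A1) the constant does not depend on $n$.*

**Proof.** Put $\mu=(\sum E|\xi_j|^t)^{1/t}$. For integers $0\le i<j$, consider all sequences of length at most $2^{j-i}$ whose coefficient at each lag $d$ is at most $\gamma(2^id)$. Let $Q(i,j)$ be the least $Q\ge1$ such that, for all of them,

$$\|M(\xi)\|_2\le Qv^{1/2},\qquad\|M(\xi)\|_t\le Q(v^{1/2}+\mu).$$

Trivially $Q(i,i+1)\le2$. By Proposition 3.4, $Q(i,j)\le C$ whenever $\sum_{i\le k<j}\gamma(2^k)\le c_0$. We claim that

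$$Q(i,k)\le6\,Q(i,j)\,Q(j,k),\qquad i<j<k.\tag{4.1}$$

Cut a sequence admitted in $Q(i,k)$ into blocks of length $2^{j-i}$, and let $M_l$ be the maximum within the $l$th block. Then

$$\Big(\sum_l\|M_l\|_2^2\Big)^{1/2}\le Q(i,j)v^{1/2},\qquad\Big(\sum_l\|M_l\|_t^t\Big)^{1/t}\le Q(i,j)(v^{1/2}+\mu).$$

The odd-numbered blocks, regarded as single variables, form a sequence admitted in $Q(j,k)$, and so do the even-numbered ones. Let $M'$ and $M''$ be the maxima formed from the two sequences of block sums. Then $M(\xi)\le M'+M''+2\max_lM_l$. Since the $l$th block sum is bounded by $M_l$, (4.1) follows.

For $n\ge2$, take $N$ with $2^{N-1}<n\le2^N$. Divide $\{0,\dots,N-1\}$ from left to right by taking alternately a maximal, possibly empty, run with $\sum\gamma(2^k)\le c_0$ and a single index. A run and the index after it contribute more than $c_0$, so there are at most $1+2\Gamma_n/c_0$ pieces. By (4.1), $Q(0,N)\le e^{C(1+\Gamma_n)}$. $\square$

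From here on, constants may also depend on the quantities in the assumptions.

**Theorem 4.2.** *Assume* (A1).

(i) *Let $\xi_{nj}=g_{nj}(Z_j)$, $j\le n$, be centered, with $\sup_n\sum_jE\xi_{nj}^2<\infty$. Suppose that $\sum_jE[\xi_{nj}^2;|\xi_{nj}|>\varepsilon]\to0$ for all $\varepsilon>0$, and that $\mathrm{Var}\sum_j\xi_{nj}\to\sigma^2$. Then $\sum_j\xi_{nj}\to N(0,\sigma^2)$ in distribution.*

(ii) *Assume also* (A2), *and let $\xi_j=g(Z_j)$ be centered and square-integrable. Then $\{\xi_j\}$ has a continuous spectral density, and $ES_n^2/n\to\sigma^2<\infty$. If $ES_n^2$ is unbounded, then $\sigma>0$, and $S_{\lfloor nu\rfloor}/(\sigma n^{1/2})$, $0\le u\le1$, converges in distribution in $D[0,1]$ to standard Brownian motion.*

**Proof.** (i) By truncation and Theorem 4.1 with $t=2$, one may assume that $|\xi_{nj}|\le\delta_n\to0$. By scaling, assume also that $\sum_jE\xi_{nj}^2\le1$.

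Fix $m$. For large $n$, divide the row into at most $m+1$ intervals, each with sum of variances at most $2/m$. Delete the last $\lfloor\delta_n^{-1/2}\rfloor$ terms of each interval, or all its terms if it is shorter. This changes the row sum by at most $(m+1)\delta_n^{1/2}$. By Theorem 4.1, the remaining interval sums satisfy $\|T_k\|_4\le Cm^{-1/2}+o(1)$.

The gaps tend to infinity and $\phi_4\le\gamma\to0$. The standard covariance inequalities for strong mixing therefore give $\sum\mathrm{Var}\,T_k\to\sigma^2$ and $Ee^{iu\sum T_k}-\prod Ee^{iuT_k}\to0$. Since $\sum E|T_k|^3\le Cm^{-1/2}+o(1)$, Taylor's formula shows that the product is within $C_um^{-1/2}+o(1)$ of $e^{-u^2\sigma^2/2}$. Let $m\to\infty$.

(ii) Put $\sigma_n(\omega)=\|\sum_{j\le n}e^{ij\omega}\xi_j\|_2$ and $\varepsilon_\ell=\sum_k\gamma(2^k\ell)$. By (A1), $\varepsilon_\ell\to0$. For $L\ge\ell$, take within $\{1,\dots,n\}$ a number $m=\lfloor n/(L+\ell)\rfloor$ of blocks of length $L$, separated by gaps of length $\ell$.

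The coefficient of this sequence of blocks at lag $d$ is at most $\gamma(d\ell)$. For large $\ell$, apply the last inequality of Proposition 3.4 to the real and imaginary parts of the block sums. Apply Theorem 4.1 to the terms outside the blocks. The result is

$$|\sigma_n(\omega)-m^{1/2}\sigma_L(\omega)|\le C\varepsilon_\ell^{1/3}m^{1/2}\sigma_L(\omega)+C(m\ell+2L)^{1/2}\|\xi_1\|_2.\tag{4.2}$$

Since $\sigma_L(\omega)\le CL^{1/2}\|\xi_1\|_2$, it follows that

$$\limsup_{n\to\infty}\ \sup_{\omega,\ g:\,\|\xi_1\|_2\le1}\big|n^{-1/2}\sigma_n(\omega)-L^{-1/2}\sigma_L(\omega)\big|\le C\big[\varepsilon_\ell^{1/3}+(\ell/L)^{1/2}\big].\tag{4.3}$$

So the Fejér means $\sigma_n^2(\omega)/(2\pi n)$ of the spectral measure converge uniformly. This proves the first two assertions.

Now suppose that $ES_n^2$ is unbounded. In (4.2) with $\omega=0$, fix a large $\ell$ with $C\varepsilon_\ell^{1/3}\le\frac12$, and then $L\ge\ell$ with $\frac12\sigma_L(0)>C\ell^{1/2}\|\xi_1\|_2$. Letting $n\to\infty$ gives $\sigma>0$.

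Finally, split $g$ into a bounded centered part and a part of small $L^2$ norm. Theorem 4.1, with $t=4$ for the first part and $t=2$ for the second, shows that $\max_{k\le n}S_k^2/n$ is uniformly integrable. With stationarity, this gives tightness with continuous limits. The increments are asymptotically independent because $\phi_4\to0$. These properties and the convergence of the variances are the hypotheses of [1, Theorem 19.2], whose conclusion is convergence to Brownian motion. $\square$

The next theorem concerns the estimate $r_n$. It needs no joint densities for the pairs $(X_1,X_j)$.

**Theorem 4.3.** *Assume* (A1)–(A3).

(i) *Suppose that* (A4) *and* (A5) *hold, and that $h=n^{-\beta}$ with $0<\beta p\le1-1/s$. Then, for every $\varepsilon>0$,*

$$\sup_{x\in J}|r_n(x)-r(x)|=O(h)+o\Big(\frac{n^{1/s}}{nh^p}+\frac{n^\varepsilon}{(nh^p)^{1/2}}\Big)\quad a.s.$$

*In particular, $r_n\to r$ uniformly on $J$, a.s.*

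(ii) *Suppose that $E\phi^2(Y)<\infty$, that $P(X_1=X_j)=0$ for all $j>1$, and that $h\to0$ and $nh^p\to\infty$. Then, for Lebesgue-almost every $x$ with $f(x)>0$,*

$$(nh^p)^{1/2}\Big[r_n(x)-\frac{ER_n(x)}{E\hat f_n(x)}\Big]\to N\Big(0,\ \frac{\mathrm{Var}[\phi(Y)\mid X=x]}{f(x)}\int K^2\Big)\quad\text{in distribution.}$$

**Proof.** (i) Let $N$ run through the powers of $2$, and let $N/2<n\le N$. Put $B=N^{1/s}$ and $\phi^B=\phi1_{\{|\phi|\le B\}}$. Since $\sum_NNP(|\phi(Y)|>B)<\infty$, almost surely $\phi(Y_j)=\phi^B(Y_j)$ for all $j\le N$ once $N$ is large. By (A4), as in [15, Proposition 3.2], truncation changes $ER_n(x)$ by at most $CB^{1-s}=o(n^{1/s}/(nh^p))$.

For $z\in\mathbb R^p$ and $u\in[2^{-\beta},1]$, let $T_n(z,u)$ be the centered version of

$$\sum_{j\le n}\phi^B(Y_j)K\big(u(z-X_j/h_N)\big).$$

At $z=x/h_N$ and $u=h_N/h_n$, this sum is $nh_n^p$ times the truncated $R_n(x)$. Cover $J/h_N$ by $O(h_N^{-p})$ unit cubes. For $t>p+1$, Morrey's inequality gives

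$$\sup|T_n|^t\le C\int(|T_n|^t+|\nabla T_n|^t)$$

on the product of each cube with $[2^{-\beta},1]$.

Before centering, the summands of $T_n$ and of its weak partial derivatives are bounded by $C|\phi^B(Y_j)|1_{\{\|z-X_j/h_N\|\le C\}}$. By (A4), their second moments are at most $Ch_N^pB^{(2-s)^+}$. Apply Theorem 4.1 at each $(z,u)$ and integrate, to obtain

$$E\max_{n\le N}\ \sup_{z\in J/h_N,\,u}|T_n|^t\le Ch_N^{-p}\big(Nh_N^pB^{(2-s)^+}\big)^{t/2}+CNE|\phi^B(Y)|^t.$$

Take $t>\max(s,p+1,\beta p/\varepsilon)$, and divide by $d_N^t$, where $d_N=N^{1/s}+N^\varepsilon(Nh_N^p)^{1/2}$. The first term becomes at most $Ch_N^{-p}N^{-\varepsilon t}$ if $s\ge2$, and at most $Ch_N^{p(t/2-1)}$ if $s<2$. Both bounds are summable over $N$. For the second term,

$$\sum_NN^{1-t/s}E|\phi^B(Y)|^t\le CE|\phi(Y)|^s.$$

Hence $\sup_J|R_n-ER_n|=o(d_n/(nh^p))$ a.s. The case $\phi\equiv1$ gives the same for $\hat f_n$. By (A5), both biases are $O(h)$ on $J$. It suffices to consider small $\varepsilon$, and then $\hat f_n\to f$ uniformly on $J$. The result follows from

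$$r_n-r=[(R_n-\psi)-r(\hat f_n-f)]/\hat f_n.$$

(ii) Consider the measures $E[1+\phi^2(Y_1);\ \{X_1\in\cdot\}\cap D]$, where $D$ is one of the events

$$\{|\phi(Y_1)|>m\},\qquad\{\|X_j-X_1\|\le1/m\}\quad(j>1).$$

As $m\to\infty$ through the integers, their densities decrease to $0$ almost everywhere. Take $x$, with $f(x)>0$, at which all these limits are $0$. Require also that $x$ be a Lebesgue point of these densities and of $f$, $rf$ and $E[\phi^2(Y)\mid X=\cdot\,]f$. This excludes only a null set.

Then $c_n=ER_n(x)/E\hat f_n(x)\to r(x)$. The variables

$$\eta_{nj}=h^{-p/2}[\phi(Y_j)-c_n]K((x-X_j)/h)$$

are centered, and $E\eta_{n1}^2\to\sigma^2=f(x)\mathrm{Var}[\phi(Y)\mid X=x]\int K^2$.

If $\eta_{n1}\eta_{nj}\ne0$, then $\|X_j-X_1\|\le Ch$. The Cauchy–Schwarz inequality and the choice of $x$ therefore give $E\eta_{n1}\eta_{nj}\to0$ for each $j>1$. Since (4.3) is uniform in $g$, it follows that $n^{-1}\mathrm{Var}\sum_j\eta_{nj}\to\sigma^2$.

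For any fixed $m$ and large $n$, the inequality $|\eta_{n1}|>\varepsilon n^{1/2}$ forces $|\phi(Y_1)|>m$. This gives Lindeberg's condition, and Theorem 4.2(i) yields $n^{-1/2}\sum_j\eta_{nj}\to N(0,\sigma^2)$. The quantity in the theorem is this sum divided by $\hat f_n(x)$, when the latter is positive. By Theorem 4.1, $\hat f_n(x)\to f(x)$ in probability. $\square$

The last theorem shows that the condition on $\phi_3$ is strictly weaker than Ibragimov's, and that the exponential factor in (1.2) has the right form. Part (ii) is a construction of classical type, based on Helson and Sarason [8], and is included for completeness.

**Theorem 4.4.** (i) *There is a strictly stationary sequence with $\sum_k\phi_3(2^k)<\infty$ and $\sum_k\rho(2^k)=\infty$.*

(ii) *Let $\lambda(n)$ be nonincreasing, with $1/n\le\lambda(n)\le1$. There is a centered stationary Gaussian sequence such that, with absolute constants $c,C>0$,*

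$$\phi_3(n)\le C\lambda(n),\qquad ES_n^2\ge cn\,E\xi_1^2\,\exp\Big\{c\sum_{2^k<n}\lambda(2^k)\Big\}.$$

**Proof.** (i) First, $\phi_3$ is subadditive over independent components. For two components, with coefficients $\phi_3'$ and $\phi_3''$, let $F$ and $G$ be the conditional probabilities of $A$ and $B$ given the second. Then

$$|\mathrm{Cov}(1_A,1_B)|\le\phi_3'\,E(FG)^{1/2}+\phi_3''\int_0^1\!\!\int_0^1[P(F>x)P(G>y)]^{1/2}dx\,dy.$$

By the Cauchy–Schwarz inequality this is at most $(\phi_3'+\phi_3'')[P(A)P(B)]^{1/2}$. Countably many components are handled by approximating the events.

Fix integers $L\ge2$ and $N\ge1$, and put $\delta=4^{-L}$ and $\varepsilon=1/(4LN^2)$. Let $U$ equal $2^i\varepsilon^{-1/2}$ with probability $\varepsilon4^{-i}$, for $i=1,\dots,L$, and $0$ otherwise. Then $EU\le\varepsilon^{1/2}$ and $EU^2=L$. Also $P(U>x)\le\frac43x^{-2}$, so $E[U;D]\le3P(D)^{1/2}$ for every event $D$.

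With bars denoting centering, let $(U,V)$ have density $1+\delta\bar U\bar V$ with respect to the product of two copies of this law. This is a probability density because $\bar U\bar V\ge-2^L$. The correlation of $U$ and $V$ is $\delta\,\mathrm{Var}\,U\ge\delta(L-1)$.

Take at most $N$ independent copies $(U_j,V_j)$. Let $A$ depend on the $U$'s and $B$ on the $V$'s. Expanding the product density gives

$$\mathrm{Cov}(1_A,1_B)=\sum_{H\ne\emptyset}\delta^{|H|}\,E\Big[\prod_{j\in H}\bar U_j;A\Big]\,E\Big[\prod_{j\in H}\bar V_j;B\Big].$$

By Bessel's inequality, the terms with $|H|\ge2$ contribute at most $(\delta L)^2[P(A)P(B)]^{1/2}$, and $(\delta L)^2\le\delta$.

For the other terms, let $D_j$ be the event that $U_j$ is the only nonzero $U$. These events are disjoint, and $\|\bar U_j-U_j1_{D_j}\|_2^2\le4LN\varepsilon=1/N$. Hence

$$\Big(\sum_jE[\bar U_j;A]^2\Big)^{1/2}\le3\Big(\sum_jP(A\cap D_j)\Big)^{1/2}+P(A)^{1/2}\le4P(A)^{1/2},$$

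and likewise for $B$. Thus $|\mathrm{Cov}(1_A,1_B)|\le17\delta[P(A)P(B)]^{1/2}$.

Now take independent copies indexed by $\mathbb Z$, and form the stationary sequence $(U_j,V_{j-N})$. At most $N$ copies meet both the past and the future, and none does at lags greater than $N$. So $\phi_3(n)\le17\delta$ for $n\le N$, and $\phi_3(n)=0$ for $n>N$, while $\rho(N)\ge\delta(L-1)$.

Combine independent components of this kind, one for each $m\ge2$, with $L=m^3$ and $N=2^{k_m}$, where $k_m=\lfloor4^L/m^2\rfloor$. Then

$$\sum_k\phi_3(2^k)\le17\sum_m(k_m+1)4^{-m^3}<\infty,\qquad\sum_k\rho(2^k)\ge\sup_m\frac{m^3-1}{m^2}=\infty.$$

A Borel injection makes the sequence real-valued without changing its coefficients.

(ii) Put $b_j=\lambda((j+1)^2)/4$ and $G(z)=\exp\sum_{j\ge1}b_jz^j/j$. The coefficients of $G$ are dominated by those of $(1-z)^{-1/4}$, so $G\in H^2$ with norm at most an absolute constant. Take the spectral density $|G(e^{i\omega})|^2/2\pi$.

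Let $W=\sum b_j\sin(j\omega)/j$, with partial sums $W_m$. Summation by parts gives

$$|W_m|\le C,\qquad|W-W_m|\le Cb_m,\qquad\log|G(e^{i\omega})|=\sum_{j\le1/|\omega|}b_j/j+O(1).$$

Integration of the Fejér kernel over $|\omega|\le1/n$ gives $ES_n^2\ge cn\exp\{2\sum_{j\le n}b_j/j\}$. Since $\lambda$ is monotone, this is the required lower bound.

For a Gaussian sequence, $\rho$ is the maximal correlation of linear combinations [11]. Such a correlation at lag $n$ has the form $(2\pi)^{-1}\int e^{in\omega}F_1F_2\,\overline G/G\,d\omega$, where $F_1,F_2$ are unit vectors of $H^2$. It is unchanged when a trigonometric polynomial $T$ of degree less than $n$ is subtracted from $\overline G/G=e^{-2iW}$.

For $n\ge2$, take $m=\lfloor(n-1)^{1/2}\rfloor$ and $T=\sum_{k\le m}(-2iW_m)^k/k!$. Then

$$\phi_3(n)\le\rho(n)\le\|e^{-2iW}-T\|_\infty\le Cb_m+C^{m+1}/(m+1)!\le C'\lambda(n).\qquad\square$$

**Remark 4.1.** With $h=n^{-\beta}$ and norming factor $1$, the bandwidth and truncation conditions of [15, Theorem 4.1 and Remark 4.3] force $\beta p<\frac12-\frac1s$, and hence $s>2$. Theorem 4.3(i) allows every $s>1$ and $\beta p\le1-\frac1s$, including the endpoint, with logarithmic mixing rates and no blocking condition. On the other hand, it assumes a compactly supported kernel and a bounded density, and it applies to the first three kinds of mixing only. The factor $n^\varepsilon$ is not claimed to be optimal.

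**Remark 4.2.** Under (A1), Theorem 4.1 with $t=2$ gives Kolmogorov's criterion in its usual form: if the $\xi_j=g_j(Z_j)$ are centered and $\sum E\xi_j^2<\infty$, then $\sum\xi_j$ converges almost surely.

**Remark 4.3.** Proposition 3.2(i) is valid for $\theta=0$ as well, but Proposition 3.1 needs $\theta>0$. Whether Theorem 4.1 holds for $\theta=0$ is not settled here. That case would admit the exponent $c=1$ in Remark 2.1.
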